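# A note on the smallest expected sample size under blinded continuous monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blinded continuous monitoring determines the size of a two-arm trial from the pooled outcomes. Xu and Friede (2025) showed that the usual rule inflates the required sample size $n_{req}$ by the asymptotic factor $1+\theta^2/4$, where $\theta$ is the true standardized effect. We determine how far this can be improved for normal outcomes observed in pairs with a common unknown variance. We consider all blinded designs that guarantee level $\alpha$ and power $1-\beta$, and whose expected sample size under the null hypothesis exceeds $n_{req}$ by at most a fixed, sufficiently large constant. We assume an explicit inequality between $\alpha$ and $\beta$, which holds whenever both lie in $[10^{-4},0.2]$. The smallest expected sample size is then asymptotic to $\min\{n_{req},\log n_{req}/I(\theta)\}$, uniformly for bounded $\theta$, where $I(\theta)$ is an explicit Kullback–Leibler number. A design that does not depend on $\theta$ attains this bound. For fixed $\theta\ne0$, the logarithm can be replaced by a constant if unblinding is allowed or if the inequality is strictly reversed.

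## 1 Introduction

Let $X_1,X_2,\ldots\sim N(\mu_1,\sigma^2)$ and $Y_1,Y_2,\ldots\sim N(\mu_2,\sigma^2)$ be independent outcomes that arrive in pairs $(X_i,Y_i)$. Write $\mu=(\mu_1+\mu_2)/2$, $\delta=\mu_1-\mu_2$ and $\theta=\delta/\sigma$. A one-sided test of $\delta=0$ should have level $\alpha$, and power $1-\beta$ at a planning value $\delta_a>0$, where $\alpha,\beta\in(0,1/2)$. Put $z_\alpha=\Phi^{-1}(1-\alpha)$ and $\Delta=z_\alpha+z_\beta$. With known variance, a fixed design needs $n_{req}=v\sigma^2$ pairs, where $v=2\Delta^2/\delta_a^2$.

A blinded monitor sees the pooled outcomes after each pair, without their labels. Comparing consecutive pooled samples reveals the unordered pairs $\{X_i,Y_i\}$. The available information is therefore the sequence $(U_i,|W_i|)$, where
$$U_i=(X_i+Y_i)/\sqrt2,\qquad W_i=(X_i-Y_i)/\sqrt2 .$$

Let $\hat\sigma^2_{n,blind}$ be the sample variance of the first $2n$ pooled outcomes. The rule of Friede and Miller (2012) stops at
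$$N_b=\min\{n\ge n_1:\hat\sigma^2_{n,blind}\le n/v\}.$$
Xu and Friede (2025) gave the bound $\mathbb E(N_b)\le n_1+n_{req}(1+\theta^2/4)$ and showed that $N_b$ rarely falls far below $n_{req}$. They also proved that $N_b/n_{req}$ tends to $1$ as $\sigma\to\infty$, and to $1+\theta^2/4$ as $v\to\infty$. They read the term $\theta^2/4$ as the cost of blinded monitoring. These results concern one rule, and do not say what the best blinded rule can achieve.

Blinded data are known to contain more than the pooled variance. Xing and Ganju (2005) estimated $\sigma^2$ without bias from block sums. Van der Meulen (2005) and Miller et al. (2009) studied blinded inference on the treatment effect under block randomization. Recent theory for blinded re-estimation (Maeda et al., 2026; Xu et al., 2026) treats procedures that insert an estimate into a sample size formula. We are not aware of an earlier determination of the smallest expected sample size over all blinded stopping rules with given level and power.

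The closest mathematical results concern tests of power one (Robbins, 1970). For exponential families and a prescribed false alarm probability $p\to0$, Pollak and Siegmund (1975) and Pollak (1978) showed that the minimax expected information at stopping is $\log(1/p)+\frac12\log\log(1/p)+O(1)$. Fellouris and Tartakovsky (2012) refined this expansion, and Agrawal et al. (2026) gave first-order bounds for general composite hypotheses. In our problem no small $p$ is prescribed, and applying such bounds with the fixed errors $\alpha$ and $\beta$ gives nothing that grows with $v$.

Our main new step is to show that, for conventional $\alpha$ and $\beta$, blinding and a bounded excess sample size force $p=O(1/n_{req})$. From this we obtain a lower bound, and we construct a design that attains it with guaranteed level and power. As $\sigma\to\infty$, the first-order sample size of $N_b$ cannot be improved. As $v\to\infty$ with $\theta\neq0$ fixed, it can be reduced from $v\sigma^2(1+\theta^2/4)$ to $\log v/I(\theta)$, and no further.

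Section 2 states the results, Section 3 evaluates the leading term, and Section 4 discusses limitations. The supplementary material contains the proofs.

## 2 Main results

A *design* consists of an almost surely finite stopping time $N\ge1$ and a test based on the first $N$ labelled pairs. Independent auxiliary randomization is allowed. The design is *blinded* if $N$ is a stopping time for $(U_i,|W_i|)_{i\ge1}$ and this randomization. For $K\ge1$, let $\mathcal D(v,K)$ be the class of blinded designs that satisfy, for all $\mu$ and $\sigma$:

- (D1) $\mathbb P(\text{reject})\le\alpha$ if $\delta\le0$;
- (D2) $\mathbb P(\text{reject})\ge1-\beta$ if $\delta\ge\delta_a$;
- (D3) $\mathbb E(N)\le n_{req}+K$ if $\delta=0$.

Condition (D3) with $K=n_1$ is the bound of Xu and Friede (2025) under the null hypothesis.

With $\zeta\sim N(0,1)$, define
$$I(\theta)=\log\Big(1+\frac{\theta^2}4\Big)-\frac{\theta^2}2+\mathbb E\log\cosh\Big(\frac{\theta^2}2+\frac{\theta\zeta}{\sqrt2}\Big).\tag{1}$$
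This is the Kullback–Leibler divergence of one unordered pair from the null model with mean $\mu$ and variance $s^2=\sigma^2+\delta^2/4$. It is positive for $\theta\ne0$, and Taylor expansion gives $I(\theta)\sim\theta^4/32$ as $\theta\to0$. We set $1/I(0)=\infty$ and
$$L=\log(n_{req}/K).$$
Throughout, $\Theta<\infty$ is fixed. Unless stated otherwise, $c$ and $C$ denote positive constants that depend at most on $\alpha,\beta,\Theta$.

We first describe the design. Let $\rho=\theta^2/(4+\theta^2)$. When $\mu=0$ and $s=1$, a pair listed in random order has density
$$f_\rho(x,y)=\frac1{2\pi(1-\rho)}\exp\Big(-\frac{x^2+y^2+2\rho}{2(1-\rho)}\Big)\cosh\frac{\sqrt\rho\,(x-y)}{1-\rho}.$$
Define the blinded likelihood and its integrated version by
$$p_n(\mu,s,\rho)=\prod_{i=1}^n\frac1{s^2}f_\rho\Big(\frac{X_i-\mu}s,\frac{Y_i-\mu}s\Big),\qquad \bar p_n(\rho)=\int_0^\infty\!\!\int_{\mathbb R}p_n(\mu,s,\rho)\,d\mu\,\frac{ds}s .$$
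Using the probability density $g(\rho)=1/\{\rho\log^2(e/\rho)\}$ on $(0,1)$, put
$$\Lambda_n=\int_0^1\frac{\bar p_n(\rho)}{\bar p_n(0)}\,g(\rho)\,d\rho,\qquad \tau(A)=\inf\{n\ge1:\Lambda_n\ge A\}.$$
This is an invariant mixture rule of the kind used by Robbins (1970) and Lai (1976).

Let $k=k(\alpha,\beta)$ be a large integer, chosen in the proof of Theorem 1, and let $K_0=2k$. For $K\ge K_0$, put $m=\lfloor K/(2k)\rfloor$ and proceed as follows.

1. Set $A=k+v\hat\sigma^2_{2,blind}/m$. Let $T=2+\tau(A)$, where $\tau$ is computed from pairs $3,4,\ldots$
2. Let $\hat\sigma^2_{n,sum}$ be the sample variance of $U_1,\ldots,U_n$. Set $M_0=\min\{n\ge4:\hat\sigma^2_{n,sum}\le n/v\}$ and $M=M_0+km$.
3. Stop at $N^*=\min(T,M)$ and unblind. If $T\le M$, reject when $\bar X_T>\bar Y_T$. Otherwise apply the one-sided paired $t$-test at level $\alpha-4m/M$.

Step 2 combines the estimator of Xing and Ganju (2005) with the idea of Simons (1968) of adding a fixed number of observations.

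**Theorem 1.** *Let $v>0$ and $K\ge K_0$.*

*(i) For all $\mu_1,\mu_2,\sigma$, we have $\mathbb E(N^*)\le n_{req}+K$.*

*(ii) The design belongs to $\mathcal D(v,K)$.*

*(iii) If $0<|\theta|\le\Theta$ and $L\ge1$, then*
$$I(\theta)\,\mathbb E(N^*)\le L+\tfrac12\log L+C\log\log(3+1/|\theta|).$$

Parts (i) and (ii) are finite-sample statements, valid for every variance. Step 1 and its sign decision can also be attached to $N_b$ with any final test. The proof shows that $\min(T,N_b)$ satisfies (iii), and that each error probability increases by at most $3m/(2n_{req})$.

For the lower bounds, let $\varphi$ be the standard normal density, and define
$$\lambda=\frac{\varphi(z_\beta)}{\varphi(z_\alpha)},\qquad \Gamma=\min(1,\lambda)-\beta-\lambda\alpha-\frac{\Delta\,\varphi(z_\beta)}2 .$$

**Theorem 2.** *(i) If $\alpha,\beta\in[10^{-4},0.2]$, then $\Gamma>0$.*

*(ii) If $\Gamma>0$, then every design in $\mathcal D(v,K)$ satisfies, for $\delta=0$ and $0<\varepsilon<1$,*
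$$\mathbb P(N\le\varepsilon n_{req})\le\frac{CK}{(1-\varepsilon)^2\,n_{req}}.$$

Theorem 2 of Xu and Friede (2025), with $n_1=2$, gives the order $1/n_{req}$ for the particular rule $N_b$. Part (ii) shows that, under the null hypothesis, every design in our class must be this conservative. This limits how quickly a design can react to a large effect.

**Theorem 3.** *Suppose $\Gamma>0$, and consider any design in $\mathcal D(v,K)$.*

*(i) If $|\theta|\le\Theta$ and $L>1$, then*
$$\mathbb E(N)\ge(1-CL^{-1/4})\min\{n_{req},\,L/I(\theta)\}.$$

*(ii) Fix $\mu$, $s>0$ and $0<\theta_1<\theta_2$. Let $\mathcal P$ be the set of parameters with this $\mu$, with $\sigma^2+\delta^2/4=s^2$, and with $\theta\in[\theta_1,\theta_2]$. If $\bar L=\log(vs^2/K)\ge1$, then*
$$\sup_{\mathcal P}I(\theta)\,\mathbb E(N)\ge\bar L+\tfrac12\log\bar L-C,$$
*where $C$ depends only on $\alpha,\beta,\theta_1,\theta_2$.*

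Theorems 1 and 3 together identify the optimum.

**Theorem 4.** *Suppose $\Gamma>0$, and fix $K\ge K_0$.*

*(i) As $n_{req}\to\infty$, uniformly in $v,\mu,\sigma$ and $|\theta|\le\Theta$,*
$$\inf_{\mathcal D(v,K)}\mathbb E(N)\ \sim\ \mathbb E(N^*)\ \sim\ \min\Big\{n_{req},\frac{\log n_{req}}{I(\theta)}\Big\}.$$

*(ii) For fixed $\mathcal P$ as in Theorem 3, as $v\to\infty$,*
$$\inf_{\mathcal D(v,K)}\ \sup_{\mathcal P}I(\theta)\,\mathbb E(N)=\log v+\tfrac12\log\log v+O(1),$$
*and $N^*$ attains this expansion.*

Part (i) contains both limits studied by Xu and Friede (2025), as well as the transition between them. If $\theta^4n_{req}/\log n_{req}\to x\in[0,\infty]$, the smallest value of $\mathbb E(N)/n_{req}$ tends to $\min(1,32/x)$. The limit $\sigma\to\infty$ has $x=0$, and the limit $v\to\infty$ with $\theta\ne0$ has $x=\infty$.

A growing allowance $K$ helps little. For fixed $\sigma$, fixed $\theta\neq0$ and $K=v^\kappa$ with $0<\kappa<1$, Theorems 1 and 3 give an optimum asymptotic to $(1-\kappa)\log v/I(\theta)$.

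The last result shows that the logarithm depends on both blinding and the sign of $\Gamma$.

**Theorem 5.** *Suppose that either (i) the stopping time may use the labels, or (ii) it must be blinded and $\Gamma<0$. Then there is $K=K(\alpha,\beta)$ such that, for every $v$, some design satisfies (D1)–(D3) and $\mathbb E(N)\le B(\theta)$. Here $B(\theta)$ is finite for $\theta\ne0$ and depends only on $\theta,\alpha,\beta$.*

The case $\Gamma<0$ occurs, for example, when $\alpha=0.025$ and $\beta$ is close to $1/2$.

## 3 Numerical illustration

Table 1 takes $\sigma=1$ and $v=n_{req}=1000$. It compares the leading term in Theorem 4 with the simulated means in Table 2 of Xu and Friede (2025).

*Table 1: The usual rule and the leading term of the optimum.*

| $\theta$ | $I(\theta)$ | Reported mean of $N_b$ | $\log n_{req}/I(\theta)$ |
|---|---|---|---|
| 1 | 0.0218 | 1249.7 | 320 |
| 2 | 0.193 | 2000.5 | 36 |
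| 5 | 1.29 | 7251.1 | 5.4 |

The two quantities move in opposite directions as the effect grows. The last column is a rounded evaluation of an asymptotic formula, and is neither a simulated mean of $N^*$ nor a finite-sample bound. We have not optimized $K_0$ or the constants in the remainders, which may matter at this sample size.

## 4 Concluding remarks

For conventional error rates and a fixed nonzero effect, blinding raises the smallest expected sample size under (D1)–(D3) from a bounded quantity to about $\log v/I(\theta)$. At the planning effect $\delta_a$, no blinded design in our class gives a first-order saving over $n_{req}$. The lower bounds also apply to monitors who see less, for instance the pooled outcomes only after each block of several pairs.

The construction uses normality, equal variances and independence within pairs, and we make no claim outside this model. It works because unordered pairs reveal $|\theta|$, although they reveal nothing about its sign. Whether this use of blinded data is acceptable in a given trial is a separate question. The boundary case $\Gamma=0$ is not settled here.

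## Supplementary material

Write $a=n_{req}$. The sequences $(U_i)$ and $(W_i)$ are independent, with $U_i\sim N(\sqrt2\mu,\sigma^2)$ and $W_i\sim N(\delta/\sqrt2,\sigma^2)$. We need six lemmas.

**Lemma 1.** *For all $a>0$, we have $|\mathbb E(M_0)-a|\le C$ and $\mathbb E(M_0-a)^2\le C(a+1)$.*

**Proof of Lemma 1.** By Helmert's transformation, $M_0-1$ is the first $j\ge3$ at which the $j$th partial sum of independent $\chi^2_1$ variables is at most $j(j+1)/a$. For this stopping time, Woodroofe (1977, Theorems 2.3 and 2.4) proves that, as $a\to\infty$, $\mathbb E(M_0)-a$ has a finite limit and $(M_0-a)^2/a$ is uniformly integrable. Bounded values of $a$ are covered because the stopping time is nondecreasing in $a$. $\square$

**Lemma 2.** *Consider the one-sided one-sample $t$-test with $n\ge2$ observations and level $\alpha'\in[\alpha/2,\alpha]$. Its power at noncentrality $x$ is at least $\Phi(x-z_\alpha)-C(\alpha-\alpha'+1/n)$.*

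**Proof of Lemma 2.** Let $J=\{\chi^2_{n-1}/(n-1)\}^{1/2}$. Then $2\mathbb E(1-J)=\mathbb E(J-1)^2\le2/(n-1)$. The critical value $t$ is bounded in terms of $\alpha$. By Taylor's theorem, the power is $\mathbb E\Phi(x-tJ)=\Phi(x-t)+O(1/n)$, uniformly in $x$. Taking $x=0$ gives $|t-z_\alpha|\le C(\alpha-\alpha'+1/n)$, and the claim follows. $\square$

**Lemma 3.** *Let $T\ge1$ be a blinded stopping time, possibly infinite. Let $\mathbb P_0$ have $\delta=0$ and the same $\mu,\sigma$ as $\mathbb P$. If $\delta\le0$, then*
$$\mathbb P(T<\infty,\ \bar X_T>\bar Y_T)\le\tfrac12\mathbb P_0(T<\infty).$$
*If $\delta\ge0$, the same bound holds for $\mathbb P(T<\infty,\ \bar X_T\le\bar Y_T)$.*

**Proof of Lemma 3.** On $\{T=n\}$, the likelihood ratio of $\mathbb P$ to $\mathbb P_0$ is
$$\exp\Big\{\frac{n\delta(\bar X_n-\bar Y_n)}{2\sigma^2}-\frac{n\delta^2}{4\sigma^2}\Big\}.$$
It is at most one on the event considered. Under $\mathbb P_0$, exchanging all labels preserves $T$ and the law of the data, and ties have probability zero. This gives the factor $1/2$. $\square$

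Let $\ell_n=\log\{p_n(\mu,s,\rho)/p_n(\mu,s,0)\}$, evaluated at the true parameters. This is the log-likelihood ratio of the blinded data against the null model with mean $\mu$ and variance $s^2$. The laws of $(\ell_n)$ and $(\Lambda_n)$ depend only on $\rho$. In the next two lemmas we may therefore take the true values to be $\mu=0$ and $s=1$. Put $H_i=1+X_i^4+Y_i^4$.

**Lemma 4.** *On compact subsets of $\mathbb R^2\times[0,1)$, the first and second derivatives of $\log p_1$ in $(\mu,\log s,\rho)$ are bounded by a constant times $H_1$. Moreover, for $|\theta|\le\Theta$,*
$$\mathbb E(\ell_1)=I(\theta),\qquad \rho^2/4\le I(\theta)\le C\rho^2,\qquad |\ell_1|\le C\rho H_1 .$$

**Proof of Lemma 4.** The function $z\mapsto\log\cosh\sqrt z$ has bounded first and second derivatives on $[0,\infty)$. This gives the derivative bounds, and hence the bound on $|\ell_1|$.

We have $\mathbb E(X_1^2+Y_1^2)=2$ and $\rho/(1-\rho)=\theta^2/4$. Up to sign, the argument of the hyperbolic cosine has law $N(\theta^2/2,\theta^2/2)$. Substitution shows that $\mathbb E(\ell_1)$ equals (1).

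Keeping only $U_1\sim N(0,1-\rho)$ cannot increase the divergence, so $I(\theta)\ge\{-\log(1-\rho)-\rho\}/2\ge\rho^2/4$. Finally, $\partial_\rho\log f_\rho(x,y)=-xy$ at $\rho=0$, and $\mathbb E(-X_1Y_1)=\rho$. Taylor's theorem gives $I(\theta)\le C\rho^2$. $\square$

**Lemma 5.** *(i) If $\delta=0$, then $\mathbb P(\tau(A)<\infty)\le1/A$.*

*(ii) If $0<|\theta|\le\Theta$ and $b=\log A\ge1$, then*
$$I(\theta)\,\mathbb E\tau(A)\le b+\tfrac12\log b+C\log\log(3+1/|\theta|).$$

**Proof of Lemma 5.** (i) List each pair in random order as $Z_{2i-1},Z_{2i}$, and put $r_j=(Z_j-Z_1)/|Z_2-Z_1|$. With counting measure for $r_2=\pm1$, the vector $(r_2,\ldots,r_{2n})$ has density
$$\int_0^\infty\!\!\int_{\mathbb R}y^{2n-2}\prod_{i=1}^nf_\rho(x+yr_{2i-1},\,x+yr_{2i})\,dx\,dy=|Z_2-Z_1|^{2n-1}\,\bar p_n(\rho).$$
The equality follows by substituting $x=(Z_1-\mu)/s$ and $y=|Z_2-Z_1|/s$. Thus $\Lambda_n$ is a mixture likelihood ratio for these vectors. When $\delta=0$, it is a nonnegative martingale with mean one in their filtration, and Ville's inequality applies.

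(ii) Write $I=I(\theta)$ and $\bar H_n=n^{-1}\sum_{i\le n}H_i$. Let $\bar Z_n$ be the pooled mean, and define
$$\hat s_n^2=\frac1{2n}\sum_{j=1}^{2n}(Z_j-\bar Z_n)^2,\qquad G_n=n(\bar Z_n^2+\hat s_n^2-1-\log\hat s_n^2).$$

*A lower bound for $\Lambda_n$.* Direct integration and Stirling's formula give
$$\bar p_n(0)=\frac{\sqrt{\pi/n}}{2(2\pi)^{n}}\,(n\hat s_n^2)^{1/2-n}\int_0^\infty y^{n-3/2}e^{-y}\,dy\le\frac{C\hat s_n}{n}\,e^{G_n}\,p_n(0,1,0).$$
In the numerator of $\Lambda_n$, restrict the integration variables $(\mu',\log s',\rho')$ to the box
$$|\mu'|\le n^{-1/2},\qquad|\log s'|\le n^{-1/2},\qquad|\rho'-\rho|\le c\min(\rho,n^{-1/2}).$$
Here $c$ is small enough that $\rho'\ge\rho/2$ and $\rho'$ stays bounded away from one. On the box, $g(\rho')/g(\rho)$ is bounded below.

The linear Taylor terms of $\log p_n$ average to zero over the box. By Lemma 4, the average of $\log p_n$ is therefore at least $\log p_n(0,1,\rho)-C\bar H_n$. Jensen's inequality, together with $\bar H_n\ge1$ and $\log\hat s_n\le C\bar H_n$, yields
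$$\log\Lambda_n\ge\ell_n-\tfrac12\log^+(n\rho^2)-2\log\log(e/\rho)-C_1\bar H_n-G_n\tag{2}$$
for a constant $C_1=C_1(\Theta)$.

*The remainder.* Since $\tau(A)$ increases with $A$, we may assume that $b$ exceeds a large constant. Put $n_0=\lfloor b/(2I)\rfloor$. Then $n_0\ge13$, $n_0\rho^2\le2b$ and $2/n_0\le8I/b\le I/2$. Define
$$\Xi=C_1\sup_n\bar H_n+\sup_{n\ge n_0}(G_n-n/n_0)^++\max_{n\le n_0}(\ell_n-b)^+ .$$
We claim that $\mathbb E(\Xi^3)\le C$. For the first term, this is Doob's inequality for the reverse martingale $\bar H_n$.

For the second term, note that $G_n\le n\bar Z_n^2+n(\hat s_n^2-1)^2/\hat s_n^2$. Also, $2n\hat s_n^2/(1-\rho)$ is stochastically at least $\chi^2_{2n-1}$, so $\mathbb E(\hat s_n^{-24})\le C$ for $n\ge13$. The Cauchy–Schwarz inequality gives $\mathbb E(G_n^6)\le C$ for these $n$.

Now $G_n/n$ is a nonnegative convex function of the first two pooled sample moments, and hence a reverse submartingale. Doob's inequality gives $\mathbb E\max_{j\le n<2j}G_n^6\le C$ for $j\ge13$. Using $(x-y)^+\le x^2/y$ on the blocks $2^in_0\le n<2^{i+1}n_0$, we bound the third moment of the second term by $C\sum_{i\ge0}8^{-i}$.

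The third term is at most $(2/b)\max_{n\le n_0}(\ell_n-nI)^2$, because $n_0I\le b/2$. By Lemma 4 and the Doob and Marcinkiewicz–Zygmund inequalities,
$$\mathbb E\max_{n\le j}|\ell_n-nI|^6\le C(j\rho^2)^3.\tag{3}$$
Taking $j=n_0$ proves the claim.

*Comparison with a random walk.* Put $\tilde\ell_n=\ell_n-2n/n_0$ and
$$b'=b+\tfrac12\log(2b)+2\log\log(e/\rho),\qquad\nu_j=\inf\{n:\tilde\ell_n>b'+j\}.$$
For $n\ge n_0$, we have $\frac12\log^+(n\rho^2)\le\frac12\log(2b)+n/n_0$. On $\{\Xi\le j\}$ we have $\nu_j>n_0$, and then (2) gives $\log\Lambda_{\nu_j}\ge b$. Hence $\tau(A)\le\nu_{\lceil\Xi\rceil}$, so that
$$\mathbb E\tau(A)\le\mathbb E(\nu_0)+\sum_{j\ge0}\{\mathbb E(\nu_{j+1}-\nu_j)^2\}^{1/2}\,\mathbb P(\Xi>j)^{1/2}.\tag{4}$$

The walk $\tilde\ell_n$ has drift $I'\ge I(1-8/b)\ge I/2$. By Lorden (1970, Theorem 1), its expected overshoot over any nonnegative level is at most $\mathbb E\{(\tilde\ell_1^+)^2\}/I'$. This is at most $C$ by Lemma 4. Wald's identity gives
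$$I\,\mathbb E(\nu_0)\le(b'+C)(1+16/b)\le b+\tfrac12\log b+C\{1+\log\log(e/\rho)\}.$$

By the strong Markov property, $\nu_{j+1}-\nu_j$ is stochastically at most the first passage time $\nu$ of the walk over level one. For $nI\ge4$, (3) gives $\mathbb P(\nu>n)\le\mathbb P(\tilde\ell_n\le1)\le C(nI)^{-3}$. Thus $\mathbb E(\nu^2)\le C/I^2$. Since $\mathbb E(\Xi^3)\le C$, the sum in (4) is at most $C/I$. Finally, $1+\log\log(e/\rho)\le C\log\log(3+1/|\theta|)$. $\square$

The last lemma gives a normal approximation whose error is of order $1/a$ in our application. The Berry–Esseen order $a^{-1/2}$ would lose a factor of two in the logarithmic lower bound. The treatment of the product of cosines follows Haagerup (1981).

**Lemma 6.** *Let $S=\sum_{i=1}^n\gamma_i\epsilon_i$, where $\gamma_i>0$ and the $\epsilon_i$ are independent fair signs. Put $V=\sum\gamma_i^2$ and $Q=\sum\gamma_i^4$. For any real $x$, the function $F(y)=\min(e^{x+y},\lambda)$ satisfies*
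$$|\mathbb EF(S)-\mathbb EF(\sqrt V\zeta)|\le CQV^{-3/2}.$$

**Proof of Lemma 6.** The distributional derivative $F''$ is a signed measure with total variation $2\lambda$ and a finite first moment. The function $F(y)-\frac12\int|y-z|F''(dz)$ is affine. It therefore suffices to prove the bound for the functions $|y-z|$, uniformly in $z$. For these we may rescale to $V=1$.

Let $\phi(t)=\prod_i\cos(\gamma_it)$. Since $|y|=(2/\pi)\int_0^\infty(1-\cos ty)\,t^{-2}dt$, it is enough to show that
$$\int_0^\infty|\phi(t)-e^{-t^2/2}|\,t^{-2}\,dt\le CQ .$$
For $t\le Q^{-1/4}$, every $\gamma_it$ is at most one. As $0\le-\log\cos y-y^2/2\le y^4$ on $[0,1]$, the integrand is at most $Qt^2e^{-t^2/2}$ on this range. For the remaining range, note first that
$$\int_{Q^{-1/4}}^\infty e^{-t^2/2}t^{-2}\,dt\le Q\int_0^\infty t^2e^{-t^2/2}\,dt\le CQ.\tag{5}$$

The weighted arithmetic–geometric mean inequality gives $|\phi(t)|\le\sum_i\gamma_i^2|\cos\gamma_it|^{1/\gamma_i^2}$. On the interval $|t-j\pi/\gamma_i|\le\pi/(2\gamma_i)$,
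$$|\cos\gamma_it|^{1/\gamma_i^2}\le\exp\{-(t-j\pi/\gamma_i)^2/2\}.$$
Integrate this against $t^{-2}$ over $t>Q^{-1/4}$. The interval $j=0$ contributes at most $CQ$ by (5). Each interval $j\ge1$ contributes at most $C\gamma_i^2/j^2$. Summing over $j$, and then over $i$ with weights $\gamma_i^2$, gives $CQ$. $\square$

**Proof of Theorem 1.** In (i) and (ii), the constants depend only on $\alpha$ and $\beta$, and not on $k$ or $m$. We take $k\ge8/\alpha$ and enlarge it finitely many times.

(i) By Lemma 1, for large $k$,
$$\mathbb E(N^*)\le\mathbb E(M)\le a+C+km\le a+2km\le a+K .$$

(ii) Put $w=m/(a+km)$. When $\delta=0$, the variable $\hat\sigma^2_{2,blind}$ has law $\sigma^2\chi^2_3/3$ and is independent of the later pairs. Since $\mathbb E(1/\chi^2_3)=1$, Lemma 5 (i) gives
$$\mathbb P_0(T<\infty)\le\mathbb E_0(1/A)\le\min(1/k,\,3m/a)\le4w.\tag{6}$$
By Lemma 3, stopping at $T$ adds at most $2w$ to either error probability of the design that always continues to $M$ and applies the $t$-test. We analyse the latter design using the independence of $M$ and $(W_i)$.

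Jensen's inequality gives $\mathbb E(m/M)\ge m/(a+2km)\ge w/2$. Hence, for $\delta\le0$,
$$\mathbb P(\text{reject})\le\alpha-4\,\mathbb E(m/M)+2w\le\alpha .$$

Now let $\delta\ge\delta_a$. Given $M$, the noncentrality is at least $\Delta\sqrt{M/a}$. Lemma 1 and Chebyshev's inequality give
$$\mathbb E(m/M)\le2w+k^{-1}\mathbb P(M_0<a/2)\le2w+\min(1/k,\,C/a)\le Cw .$$
Put $\psi(t)=\Phi(\Delta\sqrt t-z_\alpha)$. By Lemma 2 and (6),
$$\mathbb P(\text{reject})\ge\mathbb E\psi(M/a)-Cw.\tag{7}$$
If $a<\sqrt k$, the right side is at least $\psi(\sqrt k)-C/k$, which exceeds $1-\beta$ for large $k$.

Suppose $a\ge\sqrt k$. The function $\psi$ is increasing, $\psi'(1)>0$, and
$$\psi(t)\ge1-\beta+\psi'(1)(t-1)-C(t-1)^2\qquad(t\ge0).$$
Let $y=y_0kw$, where $y_0\in(0,1)$ is a small constant. Then $y\le\min(y_0,km/a)$. By Lemma 1,
$$\mathbb E\psi(M/a)\ge\mathbb E\psi(M_0/a+y)\ge1-\beta+\psi'(1)y-Cy^2-C/a\ge1-\beta+ckw-C/a .$$
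Moreover, $w\ge1/(a+k)\ge1/(2a\sqrt k)$. The right side of (7) is therefore at least $1-\beta+(ck-C\sqrt k)w$, which is at least $1-\beta$ for large $k$. This fixes $k$ and proves (ii).

(iii) We have $\mathbb E(\hat\sigma^2_{2,blind})=\sigma^2+\delta^2/3$ and $m\ge K/(4k)$, so $\mathbb E(A)\le Ce^L$. Apply Lemma 5 (ii) conditionally on the first two pairs. Since $\log A+\frac12\log\log A$ is concave in $A$, Jensen's inequality gives the stated bound for $I(\theta)\mathbb E(T)$. The result follows from $N^*\le T$. $\square$

**Proof of Theorem 2.** (i) The quantity $\Gamma/\varphi(z_\beta)$ is symmetric in $\alpha$ and $\beta$. For $\alpha\le\beta$ it equals
$$\Big\{\frac{\Phi(z_\beta)}{\varphi(z_\beta)}-\frac{z_\beta}2\Big\}-\Big\{\frac{\alpha}{\varphi(z_\alpha)}+\frac{z_\alpha}2\Big\}.$$
The first bracket increases with $z_\beta$ and exceeds $2.4$ at $\beta=0.2$. The second is at most $1/z_\alpha+z_\alpha/2$, which is below $2.2$ for $z_\alpha\in[0.84,3.72]$.

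(ii) We may assume $a\ge K$, since otherwise the bound is trivial. Put $t_*=\Delta^2$, $d(t)=\min(|t/t_*-1|,1/2)$, and
$$r(x,t)=\mathbb E\min\big(e^{x+\sqrt t\,\zeta-t/2},\lambda\big).$$

*A supporting plane for $r$.* Using $\log\lambda=(z_\alpha^2-z_\beta^2)/2$, direct calculation gives $r(0,t_*)=\beta+\lambda\alpha$ and
$$q(t):=-\partial_tr(0,t)=\frac1{2\sqrt t}\,\varphi\Big(\frac{\log\lambda}{\sqrt t}-\frac{\sqrt t}2\Big),\qquad t_*q(t_*)=\frac{\Delta\varphi(z_\beta)}2 .$$
Let $D(t)=r(0,t)-r(0,t_*)+q(t_*)(t-t_*)$. Then $D(t_*)=D'(t_*)=0$ and $D(0)=\Gamma>0$.

The sign of $D''(t)=-q'(t)$ is that of $t+t^2/4-(\log\lambda)^2$. This expression increases in $t$, and it is positive at $t_*$ because $|\log\lambda|<t_*/2$. Hence, for some $t_0\in[0,t_*)$, the function $D$ is concave on $[0,t_0]$ and strictly convex afterwards. It is therefore positive away from $t_*$ and increasing beyond $t_*$. Since $D''(t_*)>0$, there is $c_1>0$ with $D(t)\ge3c_1d(t)^2$ for all $t\ge0$.

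Let $p_*=\partial_xr(0,t_*)$. The function $r$ is $\lambda$-Lipschitz in $x$. Being a Gaussian convolution of a bounded function, it has bounded second derivatives on $\mathbb R\times[t_*/2,3t_*/2]$. Outside this strip $d(t)=1/2$. Thus, for all $x$ and $t$,
$$|r(x,t)-r(0,t)-p_*x|\le C\{x^2+|x|\,d(t)\}\le c_1d(t)^2+Cx^2 .$$
It follows that
$$r(x,t)\ge\beta+\lambda\alpha-q(t_*)(t-t_*)+p_*x+2c_1d(t)^2-Cx^2.\tag{8}$$

*Application to the design.* Under $\delta=0$, the variables $\xi_i=\Delta W_i/(\sigma\sqrt a)$ are independent $N(0,t_*/a)$. Define
$$S=\sum_{i\le N}\xi_i,\qquad V=\sum_{i\le N}\xi_i^2,\qquad Q=\sum_{i\le N}\xi_i^4,\qquad R=\tfrac12(V-t_*N/a).$$
Since $\mathbb E(N)\le a+K\le2a$, Wald's first and second identities give
$$\mathbb E(V)\le t_*(1+K/a),\qquad\mathbb E(R)=0,\qquad\mathbb E(R^2)+\mathbb E(Q)\le C/a.\tag{9}$$

With $\mu$ and $\sigma$ unchanged, the likelihood ratio of $\delta=\delta_a$ to $\delta=0$ at time $N$ is $e^{R+S-V/2}$. Adding the type II error to $\lambda$ times the type I error, we obtain from (D1) and (D2)
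$$\beta+\lambda\alpha\ge\mathbb E\min(e^{R+S-V/2},\lambda).$$

Blinding enters at this point. Condition on the whole blinded sequence and the auxiliary randomization. This fixes $N,V,Q,R$, while the signs of the $\xi_i$ remain independent and fair. By Lemma 6, the conditional expectation of the minimum is at least $r(R,V)-C_2QV^{-3/2}$ for a constant $C_2$.

Since $Q\le V^2$, this error term is at most $C_2\sqrt V$. When $V$ is below a sufficiently small constant, it is therefore at most $c_1/4=c_1d(V)^2$. Otherwise it is at most $CQ$. Combining this with (8) and (9) gives
$$c_1\,\mathbb E\{d(V)^2\}\le q(t_*)\{\mathbb E(V)-t_*\}+C\,\mathbb E(R^2)+C\,\mathbb E(Q)\le CK/a .$$

Finally, $N/a=(V-2R)/t_*$. The event $N\le\varepsilon a$ thus implies $d(V)+2|R|/t_*\ge(1-\varepsilon)/2$. Markov's inequality, applied to the square, completes the proof. $\square$

**Proof of Theorem 3.** In this proof, $\mathbb P_0$ denotes the null model with mean $\mu$ and variance $s^2$. Its required sample size is $vs^2\ge a$.

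(i) For $0<\eta<1$, let $n=\lfloor(1-\eta)\min\{a,L/I(\theta)\}\rfloor$. Theorem 2 gives $\mathbb P_0(N\le n)\le C\eta^{-2}e^{-L}$. By Lemma 4, $\mathbb E(\ell_n)\le(1-\eta)L$ and $\operatorname{Var}(\ell_n)\le CnI(\theta)\le CL$.

The event $\{N\le n\}$ is determined by the first $n$ unordered pairs and the auxiliary randomization. A change of measure and Chebyshev's inequality yield
$$\mathbb P(N\le n)\le e^{(1-\eta/2)L}\,\mathbb P_0(N\le n)+\mathbb P\{\ell_n>(1-\eta/2)L\}\le\frac{Ce^{-\eta L/2}}{\eta^2}+\frac C{\eta^2L}\le\frac C{\eta^3L}.\tag{10}$$
Take $\eta=L^{-1/4}$ and use $\mathbb E(N)\ge(n+1)\mathbb P(N>n)$.

(ii) We may assume that $\bar L$ is large and that $\sup_{\mathcal P}I(\theta)\mathbb E(N)\le2\bar L$. Give $\rho$ the uniform distribution on the interval $[\rho_1,\rho_2]$ corresponding to $[\theta_1,\theta_2]$. Let $\mathcal X$ consist of the blinded data up to $N$ and the auxiliary randomization. Denote its conditional law by $P_\rho$, its marginal law by $\bar P$, and its law under $\mathbb P_0$ by $P_0$.

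Wald's identity gives $\mathrm{KL}(P_\rho\|P_0)=\mathbb E(\ell_N)=I(\theta)\mathbb E(N)$. Averaging over $\rho$, we obtain
$$\sup_{\mathcal P}I(\theta)\,\mathbb E(N)\ge\mathrm{KL}(\bar P\|P_0)+\mathcal I(\rho;\mathcal X),\tag{11}$$
where $\mathcal I$ is mutual information.

For the event $E=\{N\le vs^2/2\}$, Theorem 2 gives $P_0(E)\le Ce^{-\bar L}$. Markov's inequality gives $\bar P(E)\ge1-C\bar Le^{-\bar L}$. By the data processing inequality,
$$\mathrm{KL}(\bar P\|P_0)\ge\bar P(E)\log\{1/P_0(E)\}-\log2\ge\bar L-C .$$

The second term in (11) is the familiar cost of learning one parameter (cf. Clarke and Barron, 1990), and we bound it directly. On $\mathcal P$ we have $L=\bar L+O(1)$. Thus (10) with $\eta=1/2$ gives $\mathbb P(N\le n)\le C/\bar L$ for $n=\lfloor c\bar L\rfloor$, if $c$ is small.

The blinded statistic $-(ns^2)^{-1}\sum_{i\le n}(X_i-\mu)(Y_i-\mu)$ has mean $\rho$ and variance at most $C/n$. Let $\hat\rho$ be its projection onto $[0,1]$ if $N>n$, and zero otherwise. Then $\hat\rho$ is a function of $\mathcal X$, and $\mathbb E(\hat\rho-\rho)^2\le C/\bar L$. Since the normal law maximizes entropy for a given second moment,
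$$\mathcal I(\rho;\mathcal X)\ge\log(\rho_2-\rho_1)-\tfrac12\log\{2\pi e\,\mathbb E(\hat\rho-\rho)^2\}\ge\tfrac12\log\bar L-C .$$
Substitution in (11) proves (ii). $\square$

**Proof of Theorem 4.** (i) We have $L\sim\log a$, so Theorem 3 (i) gives the lower bound. If $L/I(\theta)\ge a$, Theorem 1 (i) gives the upper bound. Otherwise $I(\theta)>L/a$, and Lemma 4 implies $|\theta|\ge ca^{-1/4}$. The remainder in Theorem 1 (iii) is then $O(\log\log a)=o(L)$, uniformly.

(ii) On $\mathcal P$, both $L$ and $\bar L$ equal $\log v+O(1)$, and $\theta$ is bounded away from zero. Apply Theorem 1 (iii) and Theorem 3 (ii). $\square$

**Proof of Theorem 5.** It suffices to find a design of the permitted kind with level $\alpha-\eta$, power $1-\beta+\eta$ and property (D3), where $\eta\in(0,1/e)$ and $K$ depend only on $\alpha,\beta$. We then interrupt this design at $\tau(1/\eta)$ and, if it is interrupted, decide by the sign of the mean difference. Lemmas 3 and 5 give (D1)–(D3), with $B(\theta)=\mathbb E\tau(1/\eta)$.

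Let $M_0'$ be the rule $M_0$ with $v/2$ in place of $v$. For fixed $t>1$ and a positive integer $j$, put $M_t=\lceil2tM_0'\rceil+j$. This variable is determined at time $M_0'$ and is independent of $(W_i)$. Lemma 1 gives $\mathbb E(M_t)\le ta+j+Ct$. Also, for each $t'\in(0,t)$,
$$\sup_{a>0}\mathbb P(M_t<t'a)\to0\qquad(j\to\infty).\tag{12}$$
Indeed, the probability is zero for $a\le j/t'$, and Chebyshev's inequality applies for larger $a$.

(i) Let $0<\epsilon<1/2$ and $t=1+\epsilon/2$. At $M'=\lceil(1-\epsilon)M_t\rceil\ge M_0'$, stop and accept if $\sum_{i\le M'}W_i<0$. Otherwise apply the paired $t$-test at $M_t$ with level $\alpha-\eta$. When $\delta=0$, the expected sample size is at most $(1-\epsilon/2)\mathbb E(M_t)+1\le a+j+C$.

Condition on $M_t=n$, and put $S_l=\sum_{i\le l}W_i/(\sigma\sqrt n)$. For every $\delta$, the variable $S_{M'}-(M'/n)S_n$ is centred normal with variance at most $\epsilon$. The sample standard deviation of $W_1,\ldots,W_n$ is at least $\sigma/2$ with probability $1-O(1/n)$. In that case, rejection by the $t$-test implies $S_n\ge z_\alpha/2$. Hence the interim look prevents a rejection with probability at most $\Phi\{-z_\alpha/(4\sqrt\epsilon)\}+O(1/n)$.

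By Lemma 2 and (12), the type II error for $\delta\ge\delta_a$ is at most
$$\Phi\big(z_\alpha-\Delta\sqrt{1+\epsilon/4}\big)+\Phi\{-z_\alpha/(4\sqrt\epsilon)\}+C\eta+o(1),$$
uniformly as $j\to\infty$. The first term is at most $\beta-c\epsilon$, and the second is $o(\epsilon)$. Choosing $\epsilon$ small, then $\eta$ small, and then $j$ large makes the sum at most $\beta-\eta$.

(ii) We randomize between two sample sizes, an idea that goes back at least to Cohen (1958). Let $\iota=1$ if $\lambda<1$, and $\iota=0$ otherwise. With probability $p=1-1/t$, stop after one pair and reject exactly when $\iota=1$. Otherwise apply the paired $t$-test at $M_t$ with level $\alpha'$. This design is blinded, and its expected sample size is at most $a+j+C$.

For $t$ near one, first define $\alpha'$ by $p\iota+(1-p)\alpha'=\alpha$, and consider
$$\beta(t)=p(1-\iota)+(1-p)\,\Phi(z_{\alpha'}-\Delta\sqrt t).$$
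Then $\beta(1)=\beta$ and
$$\beta'(1)=1-\iota-\beta-\lambda(\alpha-\iota)-\Delta\varphi(z_\beta)/2=\Gamma<0 .$$
Fix $t>1$ close enough to one that $\beta(t)<\beta$ and $\alpha'\in(0,1/2)$. The strict inequality persists if we lower $\alpha'$ slightly and replace $t$ under the square root by a slightly smaller $t'$. Now apply (12), and Lemma 2 with $\alpha'$ in place of $\alpha$. For large $j$, the two error probabilities are at most $\alpha-\eta$ and $\beta-\eta$ for some $\eta=\eta(\alpha,\beta)>0$. $\square$
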